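\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{Sampling Complexity of Deep Approximation Spaces\\ with Generic Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functions of $d$ variables that deep ReLU or ReQU networks approximate uniformly at rate $\alpha$ can be recovered from point samples only at rate $O(1/d)$, however large $\alpha$ is. We show that this theory-to-practice gap does not extend to general activation functions, and we determine how small it can be made. After an arbitrarily small random perturbation of any bounded Lipschitz activation, the optimal deterministic sampling order is exactly $\max\{0,\alpha-1/2\}$, in every dimension and at every fixed depth. In high dimension, no nonpolynomial activation with mild growth and continuity does better. An arbitrarily small $C^1$ perturbation of the ReQU already gives order at least $\alpha-C$, with $C$ independent of $\alpha$ and $d$. The main tool is a dimension-free Remez inequality that holds simultaneously for all networks of a given depth with polynomially bounded weights.
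\end{abstract}

\section{Introduction}\label{sec:intro}

Deep learning produces a neural network from finitely many values of a target function. Approximation theory explains when a good network exists, starting from the fact that every continuous nonpolynomial activation function is universal \cite{LLPS}. Whether the samples suffice to find that network is a separate question, and the known answers are mostly negative.

Grohs and Voigtlaender \cite{GV} posed the question for the approximation spaces of \cite{GKNV}, with an added bound on the weights. For functions on $[0,1]^d$ that deep ReLU networks with $n$ weights approximate with uniform error $n^{-\alpha}$, they proved that no algorithm using $m$ samples converges faster than $m^{-1/d}$. Related bounds hold for networks of fixed size \cite{BGV}, for $L^p$ errors and neural operators \cite{GLT}, and for $\tanh$ networks observed with finite precision \cite{GT1}. Abdeljawad and Grohs \cite{AG} asked what role the activation function plays. As a first case of a general theory they treated the ReQU $\varrho_2(t)=\max(0,t)^2$, and bounded the order by $8/d$. These results suggest that the gap comes with every deep universal architecture. We prove that it does not, and we find the best order that an activation function can achieve.

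Let $U^\alpha_{L,\theta,\sigma}$ be the set of functions on $[0,1]^d$, bounded by one, that for every $n$ are within $n^{-\alpha}$ of a network with activation $\sigma$, with $L$ layers and with at most $n$ nonzero weights of magnitude at most $n^\theta$. Write $\err(U)$ for the optimal order of deterministic uniform recovery on a class $U$. For each integer $s\ge0$ we use an explicit Gaussian random function $W_s\in C^s(\R)$, whose $C^s$ norm is smaller than any given positive number with positive probability. Section~\ref{sec:setting} contains the definitions. The following statement collects Theorems~\ref{thm:upper}, \ref{thm:universal} and~\ref{thm:roughhard}.

\begin{theorem}\label{thm:main}
Let $L\ge2$ and $\theta\ge0$.
\begin{enumerate}
\item Let $\varrho$ be bounded and Lipschitz, for instance $\varrho=\tanh$, and let $\sigma=\varrho+W_0$. Almost surely, for all $d\in\N$ and $\alpha>0$,
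\[
\err(U^\alpha_{L,\theta,\sigma})=\max\{0,\alpha-\tfrac12\}.
\]
\item Let $\sigma$ be any nonpolynomial activation that is $\kappa$-tempered in the sense of Definition~\ref{def:act}, and let $\theta>0$. Then
\[
\err(U^\alpha_{L,\theta,\sigma})\le\max\Big\{\alpha-\frac12,\frac{\alpha}{\theta d}\Big\}+\frac\kappa d .
\]
\item Let $\varrho$ have local Lipschitz constants of polynomial growth, as the ReLU and the ReQU do. Let $s\ge1$ and $\sigma=\varrho+W_s$. There is $a=a(\varrho,s,L,\theta)$ such that almost surely, for all $d\in\N$ and $\alpha>0$,
\[
\err(U^\alpha_{L,\theta,\sigma})\ge(\alpha-a)/s^{L-1}.
\]
\end{enumerate}
\end{theorem}

Bounded activations have $\kappa=0$. Thus for $\alpha>1/2$, $\theta>0$ and large $d$, the largest sampling order among all bounded nonconstant tempered activations is exactly $\alpha-1/2$. Unbounded activations gain at most $\kappa/d$. Since $\varrho$ is arbitrary, the favorable behavior is generic in the manner of prevalence \cite{HSY}, at every finite order of smoothness.

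A general activation need not represent the identity, so it matters whether one allows exactly $L$ layers or, as in \cite{AG,GV}, at most $L$ layers. We treat both. With at most $L$ layers, the order in part~1 is at least $\alpha-1$, and the order in part~3 for $s=1$ is at least $\alpha-2a$. Hence, in the setting of \cite{AG}, an arbitrarily small $C^1$ change of the ReQU replaces the upper bound $8/d$ by the lower bound $\alpha-2a$.

The algorithm is empirical risk minimization at random points. In the situation of part~1, a network $\hat f$ with $n$ weights that best fits $n\operatorname{polylog}(nd)$ samples of a continuous function $u$ satisfies
\begin{equation}\label{eq:introleb}
\|u-\hat f\|_\infty\le n^{1/2+o(1)}\big(\text{best approximation error}+\text{noise level}+n^{-\log n}\big).
\end{equation}
The closest positive result we know is due to Grohs and Tr\"odler \cite{GT2}. They prove stable sampling of $\tanh$ networks of a fixed architecture on compact sets of regular parameters. Their constant depends on the compact set and on the sample points, with no bound in terms of the network size, so it does not yield a rate on approximation spaces. Inequality \eqref{eq:introleb} covers all parameters, including degenerate ones. It has the form known for $n$-dimensional linear spaces \cite{KPUU}. For related bounds on sparse expansions in bounded orthonormal systems, see \cite{DT,JUV}. Activation functions have previously been designed or perturbed to increase expressivity \cite{LSYZ,MP}, and to make networks identifiable from their whole input-output map \cite{VB}.

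The known hardness proofs hide a localized bump between the sample points. We show that no network with a perturbed activation can form such a bump, because the last hidden layer leaves fluctuations that no choice of weights cancels. There are two difficulties. The weights may be chosen after $\sigma$ has been drawn, and the same $\sigma$ acts in every layer, so the points at which it is evaluated depend on $\sigma$ itself. We handle both by an induction on the depth, in which the inequality for the earlier layers guarantees that the last layer evaluates $\sigma$ at new places.

\subsection{Notation}

Logarithms are to base $2$, and $t_+=\max\{0,t\}$. Lebesgue measure on $[0,1]^d$ is denoted by $\mu$. For $f\in C([0,1]^d)$ and a finite set $X$, put $\osc f=\max f-\min f$ and $\|f\|_X=\max_{x\in X}|f(x)|$. The uniform distance from $u$ to a set $\Sigma$ is $d_\infty(u,\Sigma)$. Constants $C$ may change from line to line. ``Almost surely for large $n$'' means for all $n$ beyond an almost surely finite threshold that depends neither on $d$ nor on the networks considered.

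\subsection{Organization of the Paper}

Section~\ref{sec:setting} defines the networks, the approximation spaces and the random activations. Section~\ref{sec:remez} proves the Remez inequality. Section~\ref{sec:upper} deduces the error bounds, and Section~\ref{sec:hard} proves the hardness results. Elementary estimates are collected in Appendix~\ref{app}.

\section{Sampling complexity for general activation functions}\label{sec:setting}

\subsection{Neural networks}

A network with $\ell$ layers is a tuple $\Phi=((A_1,b_1),\dots,(A_\ell,b_\ell))$ of matrices and vectors, whose entries are its \emph{weights}. Its realization for a continuous activation $\sigma$ is
\[
R_\sigma\Phi=T_\ell\circ\sigma\circ T_{\ell-1}\circ\dots\circ\sigma\circ T_1,\qquad T_ix=A_ix+b_i .
\]
The components of $T_i\circ\sigma\circ\dots\circ\sigma\circ T_1$ are the \emph{preactivations} of layer $i$. They are \emph{hidden} if $i<\ell$.

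Let $\Sigma_n^{\ell,\theta}\subset C([0,1]^d)$ consist of the scalar realizations of networks with exactly $\ell$ layers and at most $n$ nonzero weights, each of magnitude at most $n^\theta$. Let $\Sigma_n^{0,\theta}$ be the set of constants in $[-n^\theta,n^\theta]$, regarded as networks with no layer and one weight. Put $\Sigma_n^{\le L,\theta}=\bigcup_{\ell=1}^L\Sigma_n^{\ell,\theta}$.

After deleting neurons without outgoing weights and padding with zeros, we always assume that each hidden layer has exactly $n$ neurons. In particular these sets are compact. A preactivation of layer $i$ belongs to $\Sigma_n^{i,\theta}$. For $n\ge2$, the difference of two of them belongs to $\Sigma_n^{i,\theta+1}$.

\subsection{Approximation spaces and optimal orders}

For $\alpha>0$ and $u\in C([0,1]^d)$, define
\[
\Gamma(u)=\max\Big\{\|u\|_\infty,\ \sup_{n\in\N}n^\alpha d_\infty(u,\Sigma_n^{L,\theta})\Big\},\qquad U^\alpha_{L,\theta,\sigma}=\{u:\Gamma(u)\le1\}.
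\]
Scaling the last layer gives $\Gamma(cu)\le|c|\,\Gamma(u)$ for $|c|\le1$. Using $\Sigma_n^{\le L,\theta}$ instead gives the larger set $U^\alpha_{\le L,\theta,\sigma}$. This is the unit ball of \cite{AG,GV} for constant depth bound $L$ and coefficient bound $n^\theta$.

A deterministic method with $m$ samples has the form $A(u)=Q(u(x_1),\dots,u(x_m))$, with an arbitrary map $Q:\R^m\to C([0,1]^d)$. It is linear if $Q$ is linear. Set
\[
e_m(U)=\inf_A\sup_{u\in U}\|u-A(u)\|_\infty,\qquad\err(U)=\sup\{\beta\ge0:e_m(U)=O(m^{-\beta})\}.
\]
Every lower bound for $\err(U)$ also holds for the Monte Carlo order of \cite{AG,GV}, and for errors measured in $L^p$.

\subsection{Random activation functions}

\begin{definition}\label{def:act}
A function $\varrho:\R\to\R$ is \emph{moderate} if $|\varrho(t)-\varrho(t')|\le C(1+|t|+|t'|)^C|t-t'|$ for some $C$. A function $\sigma$ is \emph{$\kappa$-tempered}, with $\kappa\ge0$, if there is $C$ such that $|\sigma(t)|\le C(1+|t|)^\kappa$ and, for every $A>0$,
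\[
|\sigma(t)-\sigma(t')|\le C_A(1+|t|)^C\Big(\log\frac2{|t-t'|}\Big)^{-A}\qquad(0<|t-t'|\le1).
\]
\end{definition}

The last condition is weaker than local H\"older continuity with polynomially growing constants.

Fix $\phi\in C^\infty(\R)$ with $\phi\ge0$, with $\phi=0$ outside $(-1,1)$, and with $\sum_{\nu\in\mathbb Z}\phi(t-\nu)=1$. Fix an integer $s\ge0$ and put $\bar s=\max\{1,s\}$. For integers $k\ge0$ and $\nu$, let
\[
v_k=\begin{cases}2^{-\sqrt k},&s=0,\\ 2^{-k},&s\ge1,\end{cases}\qquad\qquad
w_{k,\nu}=\frac{v_k^{\bar s}}{(1+k)^2\log(4+k+|\nu|)} .
\]
We shall use that $v_k\ge2^{-k}$ and $v_{k+i}\ge v_kv_i$. With independent standard Gaussian variables $\xi_{k,\nu}$, define
\[
W_s(t)=\sum_{k\ge0}\sum_{\nu\in\mathbb Z}w_{k,\nu}\,\xi_{k,\nu}\,\phi(2^kt-\nu).
\]
Until the end of Section~\ref{sec:upper}, $\varrho$ is a fixed moderate function and $\sigma=\varrho+W_s$. By the \emph{rough case} we mean that $s=0$ and $\varrho$ is bounded and Lipschitz.

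\begin{lemma}\label{lem:basic}
Almost surely $W_s$ has bounded continuous derivatives up to order $s$, and $\sigma$ is tempered, with $\kappa=0$ in the rough case. For every $\eps>0$ we have $\|W_s\|_{C^s(\R)}<\eps$ with positive probability.

Fix $L\in\N$, $\theta\ge0$ and $B\ge1$, and consider networks with at most $L$ layers and at most $n$ nonzero weights of magnitude at most $n^\theta$. There are deterministic constants $\gamma\ge\theta+1$ and $C$ such that the following holds almost surely for large $n$, in every dimension $d$.
\begin{enumerate}
\item All preactivations are bounded by $R=n^\gamma$ on $[0,1]^d$.
\item Put $G=\log n$ in the rough case and $G=n^C$ otherwise. For $t,t'\in[-R,R]$,
\begin{equation}\label{eq:modulus}
|\sigma(t)-\sigma(t')|\le G,\qquad\text{and}\qquad|\sigma(t)-\sigma(t')|\le Gv_k\quad\text{if }|t-t'|\le2^{-k}.
\end{equation}
\item There is a deterministic set $\mathcal G$ of such networks, with $\log|\mathcal G|\le n(\log d+(\log n)^C)$, such that every realization is within $2^{-(\log n)^B}$ of the realization of a member of $\mathcal G$ with the same number of layers.
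\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Properties of networks with a random activation function}\label{sec:remez}

The main result of this section is an inequality of Remez type. It says that a network can be close to a constant, or to any shallower network, only on a small set.

\begin{theorem}\label{thm:remez}
Let $\ell\ge1$, $\theta\ge0$, $b>0$, $B\ge1$ and $\tau=\bar s^{\,\ell-1}$. There is a deterministic $a>0$ such that almost surely for large $n$, in every dimension $d$,
\begin{equation}\label{eq:remez}
\mu\big\{|f-g|\le n^{-a}(\osc f)^\tau\big\}\le n^{-b}
\end{equation}
for all $f\in\Sigma_n^{\ell,\theta}$ with $\osc f\ge2^{-(\log n)^B}$ and all $g\in\Sigma_n^{\ell',\theta}$ with $0\le\ell'<\ell$. In the rough case, every $a>b+1/2$ is admissible.
\end{theorem}

The proof needs two lemmas. The first is deterministic. Neurons with nearly equal preactivations may cancel each other, and the lemma finds a scale at which the cancellation is incomplete.

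\begin{lemma}\label{lem:cluster}
Assume \eqref{eq:modulus}. Let $p_1,\dots,p_n:[0,1]^d\to[-R,R]$ be continuous, and let $f=c_0+\sum_{j=1}^nc_j\,\sigma\circ p_j$. Let $K\in\N$ satisfy $4Gv_K\sum_{j=1}^n|c_j|\le\osc f$. Then there are $k\in\{1,\dots,K\}$ and $\epsilon\in\{-1,0,1\}^n$ such that, with $r_k=2^{-k}/(2n)$:
\begin{enumerate}
\item $v_k\sum_{j=1}^n\epsilon_jc_j\ge(\osc f)/(8GK)$;
\item $\osc p_j>r_k$ whenever $\epsilon_j\ne0$;
\item $\|p_i-p_j\|_\infty>r_k$ whenever $\epsilon_i\ne\epsilon_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p_0=0$. For each level $k\ge0$ we define a graph on $\{0,\dots,n\}$. At level $0$ it is complete. At level $k\ge1$, join $i,j\ge1$ if $\|p_i-p_j\|_\infty\le r_k$, and join $j$ to $0$ if $\osc p_j\le r_k$. The partitions into connected components become finer as $k$ grows.

If $i$ and $j$ lie in one component of level $k$, then
\begin{equation}\label{eq:samecomp}
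\osc(\sigma\circ p_i-\sigma\circ p_j)\le2Gv_k .
\end{equation}
For $k=0$ this follows from the first bound in \eqref{eq:modulus}. Let $k\ge1$. If the component does not contain $0$, a simple path gives $\|p_i-p_j\|_\infty\le nr_k\le2^{-k}$. If it contains $0$, simple paths to $0$ give $\osc p_i,\osc p_j\le2nr_k=2^{-k}$. In both cases \eqref{eq:samecomp} follows from the second bound in \eqref{eq:modulus}.

Let $\pi_k(j)$ be the least element of the component of $j$ at level $k$, and put
\[
f_k=c_0+\sum_{j=1}^nc_j\,\sigma\circ p_{\pi_k(j)},\qquad T_k=\sum_I\Big|\sum_{j\in I}c_j\Big|,
\]
where $I$ runs over the components of level $k$ that do not contain $0$. The function $f_0$ is constant, and $\osc(f-f_K)\le\frac12\osc f$ by \eqref{eq:samecomp}. Both $\pi_k$ and $\pi_{k-1}$ are constant on each component of level $k$, and both vanish on the component of $0$. Therefore
\[
\osc(f_k-f_{k-1})\le2Gv_{k-1}T_k\le4Gv_kT_k .
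\]
Summing, we find $k\le K$ with $v_kT_k\ge(\osc f)/(8GK)$. Set $\epsilon_j=0$ on the component of $0$, and $\epsilon_j=\sign\sum_{i\in I}c_i$ on every other component $I$ of this level. Then $\sum_j\epsilon_jc_j=T_k$. The other two claims follow from the definition of the graph.
\end{proof}

The second lemma is probabilistic. It is a version of the local nondeterminism of Gaussian processes \cite{Berman}, for evaluation points that depend on the process. Fix a network $\Phi$ with $\ell+1$ layers and a network $\Psi$ with at most $\ell$ layers, both with deterministic weights. Write
\[
f=R_\sigma\Phi=c_0+\sum_{j=1}^nc_j\,\sigma\circ p_j,\qquad g=R_\sigma\Psi,
\]
where $p_1,\dots,p_n$ are the preactivations of layer $\ell$ of $\Phi$. Let $\mathcal P$ be the list of all other hidden preactivations of $\Phi$ and $\Psi$. These belong to layers of index less than $\ell$. Also fix $R>0$, $k'\in\N$, and $\epsilon\in\{-1,0,1\}^n$ with $T=\sum_j\epsilon_jc_j>0$.

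We call $x\in[0,1]^d$ \emph{fresh over} a finite set $Z\subset\R$ if, for every $j$ with $\epsilon_j\ne0$, the number $p_j(x)$ lies in $[-R,R]$ and has distance at least $2^{1-k'}$ from
\[
Z\ \cup\ \{p(x):p\in\mathcal P\}\ \cup\ \{p_i(x):\epsilon_i\ne\epsilon_j\}.
\]
A tuple $(x_1,\dots,x_q)$ is \emph{fresh} if each $x_i$ is fresh over the set of values of all hidden preactivations of $\Phi$ and $\Psi$ at $x_1,\dots,x_{i-1}$. Finally, put
\begin{equation}\label{eq:S}
S=\frac T{\sqrt{2n}}\ \min\{w_{k',\nu}:|\nu|\le2^{k'}R+1\}.
\end{equation}

\begin{lemma}\label{lem:gauss}
For every deterministic tuple $(x_1,\dots,x_q)$ and every $\eta>0$,
\[
\mathbb P\big(\text{the tuple is fresh and }|f(x_i)-g(x_i)|\le\eta S\text{ for all }i\big)\le\eta^q .
\]
\end{lemma}

\begin{proof}
Write $W_s(t)=\langle\xi,\mathbf k_t\rangle$, where $\mathbf k_t=(w_{k,\nu}\phi(2^kt-\nu))_{k,\nu}\in\ell^2$. Suppose that $\sigma$ is evaluated successively at finitely many points, each a measurable function of the values already seen. Given these values, $W_s$ is a Gaussian process with covariance $\langle\Pi\mathbf k_t,\Pi\mathbf k_{t'}\rangle$, where $\Pi$ projects onto the orthogonal complement of the vectors $\mathbf k_t$ of the points used. This follows by induction from the usual conditioning formula, since the next point is deterministic under the current conditional law.

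We evaluate both networks at $x_1$, then at $x_2$, and so on. At $x_i$, we first evaluate $\sigma$ at the points $p(x_i)$, $p\in\mathcal P$, layer by layer, and condition on everything seen so far. This determines $g(x_i)$, all the $p_j(x_i)$, whether $x_i$ is fresh, and the events concerning $x_1,\dots,x_{i-1}$. The conditional law of $f(x_i)-g(x_i)$ is Gaussian with standard deviation
\[
\Big\|\Pi\sum_{j=1}^nc_j\mathbf k_{p_j(x_i)}\Big\|_2 .
\]
We claim that this is at least $S$ when $x_i$ is fresh.

Call $\nu$ an index of $t$ if $|2^{k'}t-\nu|<1$. Each number has at most two indices, and numbers at distance at least $2^{1-k'}$ have none in common. Define $\zeta\in\ell^2$ by $\zeta_{k',\nu}=\epsilon_j/w_{k',\nu}$ if $\nu$ is an index of some $p_j(x_i)$ with $\epsilon_j\ne0$, and let all other entries be zero. By freshness, $\zeta$ is well defined and is orthogonal to $\mathbf k_t$ for every point $t$ used so far. Thus $\Pi\zeta=\zeta$. Freshness and the partition of unity also give $\langle\zeta,\mathbf k_{p_j(x_i)}\rangle=\epsilon_j$ for every $j$, including those with $\epsilon_j=0$. Hence
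\[
\Big\langle\zeta,\Pi\sum_{j=1}^nc_j\mathbf k_{p_j(x_i)}\Big\rangle=T .
\]
Since $\zeta$ has at most $2n$ nonzero entries, $\|\zeta\|_2\le T/S$. The claim follows by Cauchy--Schwarz.

A Gaussian variable with standard deviation at least $S$ lies in $[-\eta S,\eta S]$ with probability at most $\eta$. Applying this successively for $i=1,\dots,q$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remez}]
We use induction on $\ell$, for all $\theta$, $b$ and $B$ at once.

If $\ell=1$, then $f(x)=\langle\omega,x\rangle+c$ and $g$ is constant. Moreover $\osc f=\|\omega\|_1\le\sqrt n\|\omega\|_2$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ \cite{Ball}, so the law of $f$ under $\mu$ has density at most $\sqrt2/\|\omega\|_2$. The left side of \eqref{eq:remez} is therefore at most $2\sqrt2\,n^{1/2-a}$, and every $a>b+1/2$ is admissible.

Assume the theorem for $\ell$, and put $\tau=\bar s^{\,\ell-1}$ and $\tau'=\bar s\tau$. We prove it for $\ell+1$. Two networks with $n$ weights each depend on at most $2n$ coordinates together, so we may assume $d=2n$. Take $\gamma$, $R$, $G$ and $\mathcal G$ from Lemma~\ref{lem:basic} for the parameters $(\ell+1,\theta,B+1)$. Let $a'$ be the exponent given by the induction hypothesis for $(\ell,\gamma,b+6,4B)$. Put
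\[
q=n^2,\qquad K=\lceil(\log n)^{3B}\rceil,\qquad k'=\tau k+\lceil(a'+2\tau)\log n\rceil\quad(1\le k\le K).
\]
For large $n$ and $1\le k\le K$, these choices give
\begin{equation}\label{eq:scales}
r_k/2\ge2^{-(\log n)^{4B}},\qquad2^{1-k'}\le n^{-a'}(r_k/2)^\tau\le r_k/2 .
\end{equation}

\emph{Step 1: a union bound.} Consider all quadruples $(\Phi,\Psi,\epsilon,k)$ in which $\Phi\in\mathcal G$ has $\ell+1$ layers, $\Psi\in\mathcal G$ has at most $\ell$ layers, $T>0$ and $1\le k\le K$. They form a deterministic set of size at most $|\mathcal G|^23^nK\le2^q$, for large $n$. For each quadruple let
\[
E=\{x:|f(x)-g(x)|\le n^{-b}S/8\},
\]
and let $Y$ be the $\mu^{\otimes q}$-measure of the set of fresh tuples in $E^q$. Lemma~\ref{lem:gauss} and Fubini's theorem give $\E Y\le(n^{-b}/8)^q$. By Markov's inequality, $Y\ge(n^{-b}/2)^q$ has probability at most $4^{-q}$. By the union bound and the Borel--Cantelli lemma, almost surely for large $n$,
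\begin{equation}\label{eq:Y}
Y<(n^{-b}/2)^q\qquad\text{for every quadruple.}
\end{equation}
From now on we fix $\sigma$ and a large $n$ for which \eqref{eq:Y}, Lemma~\ref{lem:basic} and the induction hypothesis hold.

\emph{Step 2: most points are fresh.} Let $\Phi,\Psi\in\mathcal G$ be as above, with $\osc f\ge\frac12\,2^{-(\log n)^B}$. Since $\sum_j|c_j|\le n^{1+\theta}$ and $v_K\le2^{-(\log n)^{3B/2}}$, Lemma~\ref{lem:cluster} applies. Take $k$ and $\epsilon$ from it.

Let $Z\subset[-R,R]$ have at most $n^4$ elements, and let $\epsilon_j\ne0$. Then $\osc p_j>r_k$. Every $h\in Z\cup\mathcal P$ belongs to $\Sigma_n^{\ell',\gamma}$ for some $\ell'<\ell$. The induction hypothesis and \eqref{eq:scales} give
\begin{equation}\label{eq:collision}
\mu\{|p_j-h|<2^{1-k'}\}\le n^{-b-6}.
\end{equation}
The same bound holds for $h=p_i$ with $\epsilon_i\ne\epsilon_j$. Indeed, $\|p_j-p_i\|_\infty>r_k$. So either $|p_j-p_i|>r_k/2$ everywhere, or $\osc(p_j-p_i)\ge r_k/2$. In the first case the set in \eqref{eq:collision} is empty. In the second we apply the induction hypothesis to $p_j-p_i\in\Sigma_n^{\ell,\gamma}$ and the constant $0$.

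Summing over $j$ and $h$, the points that are not fresh over $Z$ have measure at most
\[
n(n^4+2\ell n+n)\,n^{-b-6}\le n^{-b}/2 .
\]
The hidden preactivations take at most $2\ell nq\le n^4$ values on $q$ points. If $\mu(E)>n^{-b}$, then any $x_1,\dots,x_{i-1}$ can be continued by a fresh $x_i\in E$ from a set of measure at least $n^{-b}/2$. This gives $Y\ge(n^{-b}/2)^q$, contrary to \eqref{eq:Y}. Hence $\mu(E)\le n^{-b}$.

\emph{Step 3: the size of $S$.} The number $k'$ is bounded by a power of $\log n$, and $v_{k'}\ge v_k^\tau v_{k'-\tau k}$. Thus \eqref{eq:S} gives
\[
S\ge n^{-1/2-o(1)}\,Tv_k^{\tau'}\,v_{k'-\tau k}^{\bar s}
\ge n^{-1/2-o(1)}\Big(\frac{\osc f}{8GK}\Big)^{\tau'}n^{-(1+\theta)(\tau'-1)}\,v_{k'-\tau k}^{\bar s}.
\]
The second inequality uses $Tv_k^{\tau'}=(Tv_k)^{\tau'}T^{1-\tau'}$, Lemma~\ref{lem:cluster}, and $T\le n^{1+\theta}$. Since $k'-\tau k=O(\log n)$, we obtain
\[
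n^{-b}S/8\ge n^{-a_0}(\osc f)^{\tau'}
\]
for a deterministic $a_0>0$. In the rough case $\tau'=1$, $GK=n^{o(1)}$ and $v_{k'-\tau k}=2^{-O(\sqrt{\log n})}$, so every $a_0>b+1/2$ is admissible. This proves \eqref{eq:remez} with exponent $a_0$ for the networks of Step~2.

\emph{Step 4: arbitrary weights.} Let $f$ and $g$ be as in the theorem. Choose realizations $\tilde f,\tilde g$ of members of $\mathcal G$, with the same numbers of layers, within $\delta=2^{-(\log n)^{B+1}}$ of $f$ and $g$. Fix $a>a_0$. For large $n$ we have $\osc\tilde f\ge\frac12\osc f$ and
\[
n^{-a}(\osc f)^{\tau'}+2\delta\le n^{-a_0}(\osc\tilde f)^{\tau'} .
\]
So the set in \eqref{eq:remez} for $(f,g,a)$ is contained in the one for $(\tilde f,\tilde g,a_0)$. This completes the induction.
\end{proof}

\section{Error bounds for uniform recovery}\label{sec:upper}

Throughout this section $L\ge2$ and $\tau=\bar s^{\,L-1}$. We first pass from Lebesgue measure to a finite set of points.

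\begin{lemma}\label{lem:norming}
Let $\theta\ge0$. There are deterministic $a,C>0$ such that the following holds almost surely for large $n$, in every dimension $d$. Let $X$ consist of $m\ge4n(\log d+(\log n)^C)$ independent uniform points of $[0,1]^d$. With probability at least $1-2^{-m/2}$ over $X$,
\begin{equation}\label{eq:norming}
(\osc f)^\tau\le n^a\big(\|f-g\|_X+2^{-(\log n)^2}\big)
\end{equation}
for all $f\in\Sigma_n^{\ell,\theta}$ and $g\in\Sigma_n^{\ell',\theta}$ with $0\le\ell'<\ell\le L$. In the rough case, every $a>1/2$ is admissible.
\end{lemma}

\begin{proof}
Put $\delta=2^{-(\log n)^2}$. Apply Theorem~\ref{thm:remez} for $\ell=1,\dots,L$, with $B=2$ and a small $b>0$. Since $\osc f\le2n^\gamma$, we may use the common power $\tau$ and a common exponent $a_0$ for all $\ell$. In the rough case $\tau=1$, and $a_0$ can be as close to $1/2$ as we wish.

Let $\mathcal G$ be the set of Lemma~\ref{lem:basic} for $B=2$. For a pair $f,g$ as in the statement, realized in $\mathcal G$ and with $\osc f\ge\delta$, the event $\|f-g\|_X\le n^{-a_0}(\osc f)^\tau$ has probability at most $n^{-bm}\le2^{-m}$. There are at most $|\mathcal G|^2\le2^{m/2}$ pairs. So with the stated probability, all pairs realized in $\mathcal G$ satisfy $(\osc f)^\tau\le n^{a_0}\|f-g\|_X+\delta$. Replacing an arbitrary pair by its approximation in $\mathcal G$ changes $\osc f$ and $\|f-g\|_X$ by at most $2\delta$. This gives \eqref{eq:norming} for every $a>a_0$ and large $n$.
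\end{proof}

\begin{theorem}\label{thm:upper}
Let $\theta\ge0$. There are deterministic $a,C>0$, with every $a>1/2$ admissible in the rough case, such that the following holds almost surely for large $n$, in every dimension $d$. Draw $m\ge Cn(\log d+(\log n)^C)$ independent uniform points $x_1,\dots,x_m$. With probability at least $1-2^{-m/2}$ they have the following property.

Let $\Sigma$ be $\Sigma_n^{L,\theta}$ or $\Sigma_n^{\le L,\theta}$. Let $u\in C([0,1]^d)$, let $|y_i-u(x_i)|\le\eta$ for all $i$, and let $\hat f$ minimize $\max_i|f(x_i)-y_i|$ over $f\in\Sigma$. Put $E=d_\infty(u,\Sigma)+\eta+2^{-(\log n)^2}$, and assume $E\le1$ if $\tau>1$. Then
\begin{equation}\label{eq:lebesgue}
\|u-\hat f\|_\infty\le\begin{cases}C\,(n^aE)^{1/\tau},&\Sigma=\Sigma_n^{L,\theta},\\[.5ex] C\,(n^{a+a\tau}E)^{1/\tau^2},&\Sigma=\Sigma_n^{\le L,\theta}.\end{cases}
\end{equation}
Consequently, almost surely, for all $d$ and $\alpha$,
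\[
\err(U^\alpha_{L,\theta,\sigma})\ge\frac{\alpha-a}\tau,\qquad\err(U^\alpha_{\le L,\theta,\sigma})\ge\frac{\alpha-a-a\tau}{\tau^2}.
\]
In the rough case these orders are at least $\alpha-1/2$ and $\alpha-1$, respectively.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:norming} with $(2n,\gamma)$ in place of $(n,\theta)$, where $\gamma$ comes from Lemma~\ref{lem:basic}. Let $f^*\in\Sigma$ be a best uniform approximation of $u$. Then $\|\hat f-f^*\|_X\le2E$. Put $D=(3(2n)^aE)^{1/\tau}$, so that $E\le D$.

Suppose that $\hat f$ and $f^*$ have the same number $\ell$ of layers. Running the two networks in parallel shows that $\hat f-f^*\in\Sigma_{2n}^{\ell,\gamma}$. By \eqref{eq:norming} with $g=0$, we have $\osc(\hat f-f^*)\le D$. Hence $\|u-\hat f\|_\infty\le3E+D\le4D$.

Otherwise, call the deeper one $f$ and the other one $g$. By \eqref{eq:norming}, $\osc f\le D$. Thus $\|g-g(x_1)\|_X\le4E+D\le5D$. The constant $g(x_1)$ belongs to $\Sigma_{2n}^{0,\gamma}$, so a second use of \eqref{eq:norming} gives $\osc g\le(6(2n)^aD)^{1/\tau}$. Now $\|u-\hat f\|_\infty\le3E+\osc f+\osc g$, and \eqref{eq:lebesgue} follows.

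For fixed $d$ and large $m$, take the largest admissible $n$, which is $m^{1-o(1)}$, and fix one set of points with the above property. This defines a deterministic method. For exact samples of a function in the unit ball we have $E\le2n^{-\alpha}$, which gives the stated orders. In the rough case, let $a$ decrease to $1/2$ along a sequence.
\end{proof}

\begin{remark}
The same orders hold on $[0,1]^{\N}$ if networks with $n$ weights read the first $n$ coordinates: apply the proof with $d=n$. In contrast, the ReLU classes with infinite-dimensional input studied in \cite{GLT} admit no algebraic rate in the uniform norm.
\end{remark}

\begin{remark}
The perturbation changes the approximation spaces. In the rough case with $\alpha>1/2$, applying Theorem~\ref{thm:remez} to the approximants shows that no nonzero $u\in U^\alpha_{L,\theta,\sigma}$ vanishes on a set of positive measure. Some loss of smooth functions is unavoidable, since a class containing a ball of $C^k([0,1]^d)$ has order at most $k/d$. Also, as in \cite{AG,GV}, we count samples only. We make no claim about the time needed to compute $\hat f$.
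\end{remark}

\section{Hardness of uniform recovery}\label{sec:hard}

Suppose that $u$ vanishes at the sample points of a method and that $\Gamma(u)\le\Gamma_0$, where $\Gamma_0\ge1$. The functions $\pm u/\Gamma_0$ lie in $U^\alpha_{L,\theta,\sigma}$ and give the same data. Hence
\begin{equation}\label{eq:fool}
\text{the worst-case error of the method is at least }\|u\|_\infty/\Gamma_0 .
\end{equation}
This also applies to the larger ball $U^\alpha_{\le L,\theta,\sigma}$. In this section constants may depend on $\sigma$, $d$, $L$, $\alpha$, $\theta$ and $\eps$.

We build $u$ as an integral of neurons and then discretize it with two classical tools. The first is the Richter--Tchakaloff theorem \cite[Theorem 1.24]{Sch}: given a positive measure and $N$ integrable real functions, there is a positive measure with at most $N$ atoms that gives them the same integrals. The second is Maurey's sampling argument \cite{Pisier}, which we need in the following form.

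\begin{lemma}\label{lem:maurey}
Let $\sigma$ be tempered, let $Q\subset\R^d$ be a compact cube, let $\eps,D>0$, and let $m$ be large. Let $F(z)=\sum_jc_j\sigma(\langle\omega_j,z\rangle+b_j)$ be a finite sum with $\sum_j|c_j|\le1$ and $|\omega_j|,|b_j|\le m^D$. Suppose that each of its neurons is bounded by $M\ge1$ on $Q$. For $1\le k\le m^D$, some combination of at most $k$ of these neurons, with coefficients in $[-1,1]$, is within $CMm^\eps k^{-1/2}$ of $F$ on $Q$.
\end{lemma}

\begin{proof}
Choose the $j$-th neuron, multiplied by $\sign c_j$, with probability $|c_j|$, and choose $0$ with the remaining probability. Average $k$ independent copies. A grid in $Q$ of mesh $2^{-m^\eps}$ has at most $2^{Cm^\eps}$ points. By Hoeffding's inequality and a union bound, some outcome is within $CMm^\eps k^{-1/2}$ of $F$ on the grid. By Definition~\ref{def:act} with a large $A$, each neuron varies by at most $m^{-D}\le k^{-1/2}$ on a grid cell.
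\end{proof}

\begin{theorem}\label{thm:universal}
Let $\sigma$ be $\kappa$-tempered and not a polynomial. For $L\ge2$, $\theta>0$, $\alpha>0$ and $d\in\N$,
\[
\err(U^\alpha_{L,\theta,\sigma})\le\max\Big\{\alpha-\frac12,\frac\alpha{\theta d}\Big\}+\frac\kappa d .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: an exact bump.} We use an integral representation of ridgelet type, compare \cite{SM}. Since $\sigma$ is not a polynomial, its distributional Fourier transform is not supported in $\{0\}$. So there is a real Schwartz function $\psi_1$ with $\int\sigma\psi_1=1$ whose Fourier transform vanishes on some interval $[-\delta,\delta]$. Let $\psi_2$ be a real Schwartz function on $\R^d$ with integral one whose Fourier transform is supported in the ball of radius $\delta$. Put
\[
H(z)=\iint\sigma(\langle\omega,z\rangle+b)\,\psi_1(b)\psi_2(\omega)\,db\,d\omega .
\]
Then $H(0)=1$. The image of the signed measure $\psi_1(b)\psi_2(\omega)\,db\,d\omega$ under $(\omega,b)\mapsto\langle\omega,z\rangle+b$ has Fourier transform $t\mapsto\hat\psi_1(t)\hat\psi_2(tz)$. This vanishes identically if $|z|\ge1$. Thus $H(z)=0$ for $|z|\ge1$.

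\emph{Step 2: a finite network that vanishes on the samples.} Let $\chi$ be a nonconstant function on $[0,1]$ computed by a chain of $L-2$ single neurons, with $\chi(t)=t$ if $L=2$. To obtain it, map the current range affinely onto an interval where $\sigma$ is not constant, apply $\sigma$, and repeat. Let $\chi$ act coordinatewise, and let $Q=\chi([0,1]^d)$. This is a nondegenerate cube. A combination of $k$ neurons, composed with $\chi$, is a network with $L$ layers and at most $(d+2)k+2dL$ nonzero weights.

Given sample points $x_1,\dots,x_m$, put $z_i=\chi(x_i)$. By comparing volumes, we find $z_0\in Q$ at distance at least $h=cm^{-1/d}$ from all of them, with a constant $c\in(0,1]$. Fix $0<\eps<\theta$, and put $A=\kappa+\alpha/\eps$ and $\rho=1+|\omega|+|b|$. Apply the Richter--Tchakaloff theorem to the measure $|\psi_1\psi_2|\,db\,d\omega$ and the $m+2$ functions
\[
\rho^A\qquad\text{and}\qquad\sign(\psi_1\psi_2)\,\sigma(\langle\omega,z_i-z_0\rangle/h+b)\quad(0\le i\le m).
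\]
After division by $C_0=\iint\rho^A|\psi_1\psi_2|$, which does not depend on $m$, we obtain
\[
F(z)=\sum_{j=1}^{m+2}c_j\,\sigma(\langle\omega_j,z-z_0\rangle/h+b_j),\qquad\sum_j|c_j|\rho_j^A\le1,
\]
with $F(z_0)=1/C_0$ and $F(z_i)=0$ for $i\ge1$. So $u=F\circ\chi$ vanishes on the samples, and $\|u\|_\infty\ge1/C_0$.

\emph{Step 3: the approximation rate.} The $j$-th neuron is bounded by $C(\rho_j/h)^\kappa$ on $Q$. Let $F_n$ be the part of $F$ with $\rho_j\le n^\eps$. On $Q$ we have
\[
|F|\le Ch^{-\kappa},\qquad|F-F_n|\le Ch^{-\kappa}n^{-\alpha}.
\]
The weights of $F_n\circ\chi$ have magnitude at most $Cn^\eps/h$. This is at most $n^\theta$ for $n\ge n_1=C_1m^{1/(d(\theta-\eps))}$, where $C_1$ is a large constant. Put $n_2=(d+2)(m+2)+2dL$.

For $n<n_1$ we approximate $u$ by $0$. For $n\ge\max\{n_1,n_2\}$ we use $F_n\circ\chi\in\Sigma_n^{L,\theta}$. For $n_1\le n<n_2$ we apply Lemma~\ref{lem:maurey} to $F_n$, with $k$ proportional to $n$ and $M=Ch^{-\kappa}m^{\eps\kappa}$. Together, for large $m$, these give
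\[
\Gamma(u)\le Cm^{\kappa/d}\max\big\{m^{\alpha/(d(\theta-\eps))},\ m^{(\alpha-1/2)_++\eps(1+\kappa)}\big\}.
\]
Now use \eqref{eq:fool} and let $\eps\to0$.
\end{proof}

In the rough case the bound $(\alpha-1/2)_+$ holds already in one dimension and with weights in $[-1,1]$. The fine scales of $\sigma$ take over the role of large weights.

\begin{lemma}\label{lem:interp}
In the rough case, the following holds almost surely for large $m$. Let $z_0,\dots,z_m\in J=[-\frac18,\frac18]$ satisfy $|z_i-z_0|\ge m^{-2}$ for $i\ge1$. Then there is a signed measure $\lambda$ on $[-1,1]$, of total variation $\|\lambda\|\le2^{C\sqrt{\log m}}$, such that
\[
\mathcal T\lambda(z):=\int\sigma(z+b)\,d\lambda(b)
\]
equals $1$ at $z_0$ and $0$ at $z_1,\dots,z_m$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximate bumps.} For $k\ge2$ and $N=2^{k-1}$, put
\[
F_k(t)=\frac1N\sum_{\nu=1}^N\frac{\xi_{k,\nu}}{w_{k,\nu}}\,\sigma_\nu,\qquad\sigma_\nu=\sigma(t+\nu2^{-k}).
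\]
We have $\E[\xi_{k,\nu}\sigma_{\nu'}]=w_{k,\nu}\phi(2^kt+\nu'-\nu)$. In particular $\E F_k(t)=\phi(2^kt)$. By Wick's formula, the covariance of $\xi_{k,\nu}\sigma_\nu$ and $\xi_{k,\nu'}\sigma_{\nu'}$ is
\[
\delta_{\nu\nu'}\E\sigma_\nu^2+\E[\xi_{k,\nu}\sigma_{\nu'}]\,\E[\xi_{k,\nu'}\sigma_\nu].
\]
It is uniformly bounded, and for each $\nu$ it is nonzero for at most three $\nu'$. Since $1/w_{k,\nu}\le2^{o(k)}$ for $1\le\nu\le N$, the error $E_k(t)=F_k(t)-\phi(2^kt)$ has second moment at most $2^{-k+o(k)}$, uniformly in $t$. It is a polynomial of degree two in jointly Gaussian variables, so Gaussian hypercontractivity gives $\E|E_k(t)|^{40}\le C(\E|E_k(t)|^2)^{20}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\[
\|E_k\|_{L^{40}([-1,1])}\le2^{-k/2+o(k)} .
\]

We now convolve with $2^k\phi(2^k\cdot)$, which has integral one. This turns $\phi(2^k\cdot)$ into $\beta(2^k\cdot)$, where $\beta=\phi*\phi$. The function $\beta$ vanishes outside $(-2,2)$, its integer translates sum to one, and $\beta(0)>0$. By H\"older's inequality, the convolved error is at most $2^{k/40-k/2+o(k)}$ on $[-\frac12,\frac12]$, and its derivative is at most $2^k$ times such a bound. Its H\"older constant of order $1/4$ is therefore at most $2^{-9k/40+o(k)}$.

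Let $\|\cdot\|_*$ be the maximum of the supremum norm and the H\"older constant of order $1/4$ on $J$. By translation, for large $k$ and all $|y|\le\frac14$ we obtain a measure $\lambda_{k,y}$ on $[-1,1]$ with
\begin{equation}\label{eq:approxbump}
\|\mathcal T\lambda_{k,y}-\beta(2^k(\cdot-y))\|_*\le2^{-k/5},\qquad\|\lambda_{k,y}\|\le V_k:=2^{2\sqrt k}.
\end{equation}
The second bound uses $\max_{\nu\le N}|\xi_{k,\nu}|=O(k)$, see Appendix~\ref{app}.

\emph{Step 2: exact interpolation.} Put $k_0=\lceil15\log m\rceil$. Let $t_0<\dots<t_{m'}$ be the distinct points of $Z=\{z_0,\dots,z_m\}$, and let $\|e\|_*\le1$. On $Z$ we have
\[
e=\sum_{i=0}^{m'}\Delta_i\mathbf 1_{[t_i,\infty)},\qquad\Delta_0=e(t_0),\quad\Delta_i=e(t_i)-e(t_{i-1}).
\]
For $i\ge1$, let $k_i$ be the least integer $k\ge k_0$ with $2^{2-k}\le t_i-t_{i-1}$. For every $i\ge0$, the indicator $\mathbf 1_{[t_i,\infty)}$ agrees on $Z$ with the sum of those bumps $\beta(2^{k_i}\cdot-\nu)$ that are nonzero somewhere on $Z\cap[t_i,\infty)$. There are at most $4(m+1)$ of them. We always have $|\Delta_i|\le1$, and $|\Delta_i|\le2^{(3-k_i)/4}$ if $k_i>k_0$. Hence $|\Delta_i|V_{k_i}\le V_{k_0}$ for large $m$.

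Replace each bump by its approximation from \eqref{eq:approxbump}. This gives $e=\mathcal T\lambda'+e'$ on $Z$, where
\[
\|\lambda'\|\le4(m+1)^2V_{k_0},\qquad\|e'\|_*\le4(m+1)^2m^{-3}\le\tfrac12 .
\]
By iteration, every function $e$ with $\|e\|_*<\infty$ agrees on $Z$ with some $\mathcal T\lambda_e$, where $\|\lambda_e\|\le8(m+1)^2V_{k_0}\|e\|_*$.

Apply this to $e=\beta(2^{k_0}(\cdot-z_0))-\mathcal T\lambda_{k_0,z_0}$, for which $\|e\|_*\le m^{-3}$. The measure $\lambda=(\lambda_{k_0,z_0}+\lambda_e)/\beta(0)$ has the required values, and $\|\lambda\|\le2V_{k_0}/\beta(0)$ for large $m$.
\end{proof}

\begin{theorem}\label{thm:roughhard}
In the rough case, almost surely, for all $L\ge2$, $\theta\ge0$, $\alpha>0$ and $d\in\N$,
\[
\err(U^\alpha_{L,\theta,\sigma})\le(\alpha-\tfrac12)_+ .
\]
Moreover, every linear method with $m$ samples has worst-case error at least $m^{-o(1)}$ on this class.
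\end{theorem}

\begin{proof}
For rational $t\ne t'$, the difference $\sigma(t)-\sigma(t')$ is a nondegenerate Gaussian variable. So almost surely $\sigma$ is constant on no interval. Let $\chi(x)$ be the $(L-2)$-fold iterate of $\sigma$, applied to the first coordinate of $x$ and multiplied by a constant in $(0,1]$ so that its range lies in $J$. This range is a nondegenerate interval.

Given $x_1,\dots,x_m$ with $m$ large, choose $z_0$ in the range of $\chi$ at distance at least $m^{-2}$ from all $z_i=\chi(x_i)$. Let $\lambda$ be the measure of Lemma~\ref{lem:interp}. Apply the Richter--Tchakaloff theorem to $|\lambda|$ so as to preserve its total mass and the values $\mathcal T\lambda(z_i)$, $0\le i\le m$, and divide by $\|\lambda\|$. We obtain
\[
u=\sum_{j=1}^{m+2}c_j\,\sigma(\chi+b_j),\qquad\sum_j|c_j|\le1,\quad|b_j|\le1,
\]
which vanishes on the samples and satisfies $\|u\|_\infty\ge m^{-o(1)}$.

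A combination of $k$ of these neurons, with coefficients in $[-1,1]$, is a network with $L$ layers and at most $3k+L$ nonzero weights, all in $[-1,1]$. So $u\in\Sigma_n^{L,\theta}$ for $n\ge3(m+2)+L$. For smaller $n$, Lemma~\ref{lem:maurey} and the boundedness of $\sigma$ give $d_\infty(u,\Sigma_n^{L,\theta})\le Cm^\eps n^{-1/2}$. Thus $\Gamma(u)\le Cm^{(\alpha-1/2)_++\eps}$, and \eqref{eq:fool} proves the first claim.

For the second, note that $\Gamma(\sigma(\chi+b_j))\le C$ for all $j$. A linear method with worst-case error $\eta$ on the unit ball therefore has error at most $C\eta$ on $u$. It returns $0$ on $u$, so $\eta\ge m^{-o(1)}$.
\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:universal} and~\ref{thm:roughhard} together prove Theorem~\ref{thm:main}. We have not determined the exact Monte Carlo order in the rough case, nor where in $[(\alpha-1)_+,(\alpha-1/2)_+]$ the order of $U^\alpha_{\le L,\theta,\sigma}$ lies.

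\appendix
\section{Appendix: Proof of Lemma~\ref{lem:basic}}\label{app}

Let $\Xi=\sup_{k,\nu}|\xi_{k,\nu}|/\log(4+k+|\nu|)$. For every $\eps>0$, the probabilities $\mathbb P(|\xi_{k,\nu}|>\eps\log(4+k+|\nu|))$ are summable and smaller than one. Hence $\Xi<\infty$ almost surely, and $\Xi\le\eps$ with positive probability.

At any point, at most two terms of each level of $W_s$ are nonzero. So for $r\le\bar s$, the $r$-th derivative of level $i$ is bounded by $C\Xi(1+i)^{-2}v_i^{\bar s}2^{ir}$. Summing over $i$ for $r\le s$ gives $\|W_s\|_{C^s(\R)}\le C\Xi$. If $|t-t'|\le2^{-k}$, then
\[
|W_s(t)-W_s(t')|\le C\Xi\sum_{i\ge0}(1+i)^{-2}v_i\min\{1,2^{i-k}\}\le C\Xi v_k,
\]
because $v_i2^{i-k}\le v_iv_{k-i}\le v_k$ for $i\le k$. In particular $\sigma$ is tempered, and it is bounded in the rough case.

For large $n$ we have $|\sigma(t)|\le n(1+|t|)^C$, with $C$ deterministic. Each row of a layer, including its bias, has absolute sum at most $n^{1+\theta}$. Induction over the layers gives part~1. Part~2 follows from the bounds on $W_s$, the assumption on $\varrho$, and $2^{-k}\le v_k$.

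For part~3, put $\Lambda=\lceil(\log n)^{3^LB}\rceil$, and let $\mathcal G$ consist of the admissible networks with weights in $2^{-\Lambda}\mathbb Z$. Such a network is specified by its depth and by $n$ pairs consisting of a position and a value. There are at most $3Ln^2d$ positions and $3n^\theta2^\Lambda$ values, which gives the bound on $|\mathcal G|$.

Round the weights of a given network toward zero to obtain a member of $\mathcal G$. Let $\delta_i$ be the largest resulting change of a preactivation of layer $i$, and let $\delta_0=0$. If $\delta_i\le2^{-\lambda}$ with $(\log n)^3\le\lambda\le\Lambda$, then parts~1 and~2 give, for large $n$,
\[
\delta_{i+1}\le n^C\big(2^{-\Lambda}+v_{\lfloor\lambda\rfloor}\big)\le2^{-\lambda^{1/3}} .
\]
Starting from $\lambda=(\log n)^{3^LB}$, we obtain $\delta_i\le2^{-(\log n)^B}$ for all $i\le L$. A constant changes by at most $2^{-\Lambda}$. \qed

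\end{document}
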